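# THE CRITICAL PENALTY OF THE SQUARE-ROOT LASSO: INFINITE-VARIANCE ERRORS AND BOUNDED DESIGNS OF FINITE VC DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For the regression $Y=X\beta+\xi$ with any number of regressors, we determine which constant penalties work in the square-root LASSO

$$\hat\beta\in\operatorname*{arg\,min}_b\ \big[\|Y-Xb\|+\lambda\|b\|_1\big].$$

The designs have bounded entries and columns of pseudo-dimension (for binary designs, VC dimension) at most a fixed $d$. There is a threshold $\lambda_c$ that depends only on the designs.

For $\lambda>\lambda_c$, an oracle inequality without logarithms holds uniformly over all exchangeable errors independent of $X$. Suppose the errors are centered and i.i.d., with two comparable regularly varying tails of index $\alpha\in(1,2)$. Under a compatibility condition, the inequality then gives the rate of least squares on the true support. For $\lambda<\lambda_c$ that rate fails, for every such error law and every $\beta$. If $\lambda_c>0$, no deterministic tuning of the ordinary LASSO attains it for a non-negligible signal.

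For entries in $[0,1]$ we prove $\lambda_c\le\sqrt d$, which is best possible. For the fused LASSO, $\lambda_c=1/2$. For i.i.d. rows, such regularly varying errors and a fixed compatible sparse $\beta$, we find the limit law above the threshold however fast $p$ grows. We also show that a conjectured one-row criterion, read with a corrected normalization, is not sufficient.

## NOMENCLATURE

| | |
|---|---|
| $x_i$, $f$ | a row of $X$; a column, viewed as a function on $\{1,\dots,n\}$ |
| $\Vert\cdot\Vert$, $\lvert u\rvert_n$ | Euclidean norm; $\Vert Xu\Vert/\sqrt n$ |
| $d$, $h$ | pseudo-dimension of the columns; range of the entries |
| $b_n$ | scale of the errors, $nP\{\lvert\xi_1\rvert>b_n\}\to1$ |
| $\lambda_c$ | critical penalty |
| $J(u)$ | $\sum_{\beta_j\ne0}u_j\operatorname{sign}\beta_j+\sum_{\beta_j=0}\lvert u_j\rvert$ |
| $\varepsilon_k$ | independent fair signs |
| $\rightsquigarrow$ | convergence in law |

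## 1. INTRODUCTION

Let $Y=X\beta+\xi$, where $X$ is $n\times p$ and $p=p_n$ is arbitrary. The square-root LASSO [3] and the LASSO minimize, respectively,

$$\|Y-Xb\|+\lambda\|b\|_1\qquad\text{and}\qquad\tfrac12\|Y-Xb\|^2+\lambda_n\|b\|_1 .$$

The usual analysis asks the penalty to dominate the cross term, that is, $\lambda\ge\|X^T\xi\|_\infty/\|\xi\|$. Already for a column of ones and tails of index $\alpha\in(1,2)$, this ratio has a limit law with unbounded support [19]. So $\lambda$ is sent to infinity, and the resulting bias costs the exact rate.

The dissertation [1] meets this obstacle for regularly varying errors. It gives a limit law for fixed $p$, but its bound for growing $p$ loses a diverging factor. Its Section 5 asks for the exact rate and the limit law as $p$ grows. It suggests that no deterministic LASSO penalty will do, and conjectures (Conjecture 5.2.1) that the square-root LASSO with constant $\lambda$ succeeds once

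$$\tfrac1n\#\{i\le n:\|x_i\|_\infty>\lambda\}\to0. \tag{1.1}$$

The motivation is that $\xi/\|\xi\|$ lies near a coordinate axis.

We answer these questions for bounded designs of bounded pseudo-dimension. These include dictionaries of step functions, orthants and half-spaces. The penalty need not dominate the whole cross term. It must only dominate its part along *spikes*, which are combinations of columns that are large on a few rows and nearly zero on most others. One spike can fit several large errors at once, and (1.1) misses this.

Section 2 disposes of the small errors. Section 3 proves the sharp bound $\lambda_c\le h\sqrt d$. Section 4 shows that $\lambda_c$ is the threshold, and Section 5 gives the limit law for i.i.d. rows. The main results are Theorems 3.2.1, 4.2.1, 4.3.2 and 5.2.1.

### 1.1 Conditions and Tools

The design may be fixed or random, and is always independent of $\xi$. We use three conditions.

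**(V)** The entries of $X$ lie in an interval of length $h$ inside $[-1,1]$. The columns have pseudo-dimension at most $d$: there are no $d+1$ pairs $(i,t)$ on which the indicators $1\{x_{ij}>t\}$ show all $2^{d+1}$ patterns as $j$ varies. Neither $h$ nor $d\ge1$ depends on $n$.

**(E)** The vector $\xi$ is exchangeable.

**(R)** The $\xi_i$ are i.i.d. with a fixed law of mean zero. The tail $P\{|\xi_1|>t\}$ is regularly varying of order $-\alpha$, where $1<\alpha<2$, and $P\{\xi_1>t\}/P\{|\xi_1|>t\}\to\varpi\in(0,1)$.

Under (R), least squares on a fixed, well conditioned support has estimation error of order $b_n/n$ and prediction error of order $b_n/\sqrt n$. We call this the *oracle rate*.

This scaling differs from that of [1], which divides $X^TX$ by $b_n^2$ and expects the rate $1/b_n$. The moment condition (P1) of [1] forces every column to have norm $o(b_n)$, so its compatibility condition (P3) cannot hold at that scale when $\beta\neq0$. We read the conjecture with $X^TX/n$ and the rate $b_n/n$.

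**Theorem 1.1.1** (Sauer [22], Haussler [15], Dudley [25, §2.2]). *Assume (V), and let $C$ depend only on $d$.*

*(a) On any $N$ pairs $(i,t)$ the columns show at most $(N+1)^d$ patterns.*

*(b) For every probability $Q$ on the rows and $0<t<1$, the columns have a $t$-net in $L^1(Q)$ of size at most $Ct^{-d}$.*

*(c) Let $\mathcal G$ be the class of columns, of products of two columns, of differences $(\omega,\omega')\mapsto f(\omega)-f(\omega')$, or of squares of these differences. For any points $w_k$ and $\|c\|\le1$,*

$$E\sup_{G\in\mathcal G}\Big|\sum_k\varepsilon_kc_kG(w_k)\Big|\le C\Big(\sup_{G\in\mathcal G}\sum_kc_k^2G(w_k)^2\Big)^{1/4}.$$

Part (c) is the entropy integral bound. By (b), each of these bounded classes has $L^2(Q)$ covering numbers polynomial in $1/t$, uniformly in $Q$.

**Theorem 1.1.2** ([18], [6]). *Assume (R). Order the errors by decreasing absolute value as $\xi_{(1)},\xi_{(2)},\dots$, and pad with zeros. Then, in $\ell^2\times\mathbb R$,*

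$$\Big((\xi_{(k)}/b_n)_{k\ge1},\ \textstyle\sum_i\xi_i/b_n\Big)\rightsquigarrow(\theta,\zeta).$$

*Here $\zeta$ is a centered $\alpha$-stable variable and $\theta_k=\pm\Gamma_k^{-1/\alpha}$, where the $\Gamma_k$ are unit Poisson arrivals and the signs are independent and positive with probability $\varpi$. Also, $b_n$ is regularly varying of order $1/\alpha$, and $E\max_{t\le m}|\xi_1+\dots+\xi_t|\le Cb_m$.*

Convergence in $\ell^2$ and the last bound follow by truncation and Karamata's theorem. In particular, $\|\xi\|/b_n$ and its reciprocal are $O_P(1)$.

### 1.2 Earlier Work

Belloni, Chernozhukov and Wang [4] treat some infinite-variance errors, with a penalty that dominates the cross term and diverges. For light-tailed errors, correlated columns are known to permit smaller penalties [24, 10, 21], and the penalty need not depend on the confidence level [5]. Projecting part of the noise onto a small subspace is an idea of Dalalyan, Hebiri and Lederer [10], and the subregressions of [1] are close to it. Partitions that the sets of a VC class rarely cut appear in [9, 20]. Our limiting objective has the form found by Knight and Fu [16] for fixed $p$.

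Han and Wellner [13, 14] and Kuchibhotla and Patra [17] relate heavy-tailed rates of least squares to local envelopes. The case $K=1$ of the definition below is such an envelope. Related ideas are the oscillation of infinitely divisible processes [7] and the scale thresholds of $L^1$ total variation denoising [8].

Recent work on infinite variance concerns sub-Gaussian designs with $p$ proportional to $n$ [2], or robust estimators [23]. Other losses can beat the oracle rate above. Like [1], we take least squares as the benchmark. We know of no earlier exact penalty threshold in this setting.

### 1.3 Spikes and the Critical Penalty

**Definition 1.3.1.** Let $I=(i_1,\dots,i_K)$ be $K$ distinct rows drawn uniformly and independently of $X$. Let $X_I$ be the corresponding submatrix, and set

$$\sigma_n(K,\delta)=\sup\{\|X_Iu\|:\ \|u\|_1\le1,\ |u|_n\le\delta\}.$$

The *critical penalty* of the sequence of designs is

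$$\lambda_c=\inf\Big\{\lambda>0:\ \lim_{\delta\downarrow0}\limsup_nP\{\sigma_n(K,\delta)>\lambda\}=0\ \text{ for every }K\Big\}.$$

Taking only $K=1$ and dropping the constraint $|u|_n\le\delta$ would give back (1.1).

## 2. THE SMALL ERRORS

In Sections 2 and 3 the design is fixed and satisfies (V). For random designs the results apply conditionally.

### 2.1 Twin Rows

Partition the rows into cells. Draw $\omega$ uniformly from all rows, and draw its *twin* $\omega'$ uniformly from the cell of $\omega$. The pair $(\omega,\omega')$ is exchangeable. We say that the partition has *accuracy* $\rho>0$ if $E|f(\omega)-f(\omega')|\le\rho$ for every column $f$. Let $\Pi$ be the orthogonal projection that averages over cells. Then

$$(f-\Pi f)(\omega)=E[f(\omega)-f(\omega')\mid\omega]. \tag{2.1}$$

For independent pairs $(\omega_k,\omega_k')$, write $D_f(k)=f(\omega_k)-f(\omega_k')$.

**Lemma 2.1.1.** *For $0<\rho<1$ there is a partition of accuracy $\rho$ whose number of cells is bounded in terms of $d$ and $\rho$.*

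*Proof.* Take a $\rho/3$-net of the columns in $L^1$ of the uniform law. Cut $[-1,1]$ into intervals of length at most $\rho/3$. Put two rows in one cell if every member of the net sends them to the same interval. Both $\omega$ and $\omega'$ are uniform, so the triangle inequality gives accuracy $\rho$. ∎

### 2.2 Averaging over Cells

We first pass from a random permutation to sampling with replacement.

**Lemma 2.2.1.** *Let $F_1,\dots,F_n$ lie in a normed space. Let $\pi$ be a uniform permutation, and let the $\omega_k$ be i.i.d. uniform. For $a\in\mathbb R^n$,*

$$E\Big\|\sum_ka_kF_{\pi(k)}\Big\|\le4\sup\Big\{E\Big\|\sum_kc_kF_{\omega_k}\Big\|:\ \|c\|\le2\|a\|,\ \|c\|_\infty\le2\|a\|_\infty\Big\}.$$

*Proof.* Split the sum into four blocks of length at most $\lceil n/4\rceil$. By exchangeability it suffices to treat a block $k\le m$ with $(m-1)/n\le1/4$.

By independent choices that do not depend on $\pi$, let $\omega_k=\pi(k)$ with probability $1-(k-1)/n$, and $\omega_k=\pi(l)$ with probability $1/n$ for each $l<k$. Given $\pi(1),\dots,\pi(k-1)$ and the earlier choices, $\omega_k$ is uniform. So the $\omega_k$ are i.i.d. Moreover,

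$$E\Big[\sum_kc_kF_{\omega_k}\,\Big|\,\pi\Big]=\sum_k(Tc)_kF_{\pi(k)},\qquad(Tc)_k=\Big(1-\frac{k-1}n\Big)c_k+\frac1n\sum_{k<l\le m}c_l .$$

The operator $T$ is within $1/2$ of the identity on both $\ell^2$ and $\ell^\infty$. Take $c=T^{-1}a$ and apply Jensen's inequality. ∎

**Lemma 2.2.2.** *Let $\|a\|\le1$ and $\xi_{\pi(k)}=a_k$. Take a partition of accuracy $\rho$ with $r$ cells. With $C$ depending only on $d$:*

*(a) $E\|X^T(\xi-\Pi\xi)\|_\infty\le C(\rho+\|a\|_\infty)^{1/4}$;*

*(b) $\sqrt n\,\|\Pi\xi\|\le|\sum_ka_k|+\Theta$, where $E\Theta^2\le r$;*

*(c) $E\|X^T\xi\|_\infty\le|\sum_ka_k|+C$.*

*Proof.* (a) We have $\langle f,\xi-\Pi\xi\rangle=\sum_ka_k(f-\Pi f)(\pi(k))$. By Lemma 2.2.1, (2.1) and Jensen's inequality, it suffices to bound $E\sup_f|\sum_kc_kD_f(k)|$ when $\|c\|\le2$ and $\|c\|_\infty\le2\|a\|_\infty$.

Swapping a row with its twin preserves the joint law, so we may insert signs $\varepsilon_k$. Theorem 1.1.1(c) then gives the bound $C(ER)^{1/4}$, where $R=\sup_f\sum_kc_k^2D_f(k)^2$. Symmetrization and the same theorem give

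$$ER\le8\rho+2E\sup_f\Big|\sum_k\varepsilon_kc_k^2D_f(k)^2\Big|\le8\rho+C\|c\|_\infty\|c\|.$$

(b) The constant part of $\Pi\xi$ has norm $|\sum_ka_k|/\sqrt n$. By exchangeability, the remainder has expected squared norm at most $(r-1)/(n-1)\le r/n$.

(c) Apply (a) to the partition with one cell, which has accuracy $2$. ∎

## 3. THE LARGE ERRORS

### 3.1 Counting Separated Twins

A given column rarely separates a row from its twin. The next lemma shows that even a column chosen afterwards can rarely separate more than $d$ pairs.

**Lemma 3.1.1.** *Let $0<t<1$, take a partition of accuracy $\rho$, and let $\omega_1,\dots,\omega_{d+1}$ be i.i.d. uniform. Then*

$$Q:=P\big\{\text{some column has }|(f-\Pi f)(\omega_k)|>t\text{ for all }k\le d+1\big\}\le C(d,t)\,\rho .$$

*Proof.* Put $m=\lfloor t/(8\rho)\rfloor$. We may assume $m\ge d+1$. Draw $m$ independent pairs of twins. Call a set $B\subset\{1,\dots,m\}$ of size $d+1$ *isolated* if some column satisfies

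$$|D_f(k)|>t/2\quad(k\in B),\qquad|D_f(k)|\le t/4\quad(k\notin B).$$

Fix $B$. With probability $Q$ there is a column with $|(f-\Pi f)(\omega_k)|>t$ for all $k\in B$. Choose one as a function of $(\omega_k)_{k\in B}$ alone.

By (2.1) and $|D_f|\le2$, each twin with $k\in B$ gives $|D_f(k)|>t/2$ with conditional probability at least $t/4$. The pairs outside $B$ are independent of all this. By Markov's inequality, they all satisfy $|D_f(k)|\le t/4$ with probability at least $1-4m\rho/t\ge1/2$. So $B$ is isolated with probability at least $\frac12Q(t/4)^{d+1}$.

Columns that isolate different sets differ by more than $t/8$ at one of the $2m$ rows drawn. They therefore show different patterns on the pairs formed by these rows and the multiples of $t/8$ in $[-1,1]$. By Theorem 1.1.1(a), there are at most $(35m/t)^d$ isolated sets. Hence

$$\tfrac12\,Q\,(t/4)^{d+1}\binom m{d+1}\le(35m/t)^d,$$

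which gives $Q\le C(d,t)/m$. ∎

### 3.2 The Sharp Bound

**Theorem 3.2.1.** *Under (V), $\lambda_c\le h\sqrt d$. More precisely, given $\lambda>h\sqrt d$, $K$ and $\eta>0$, there are $\delta$ and $n_0$, depending only on $d,h,\lambda,K,\eta$, such that $P\{\sigma_n(K,\delta)>\lambda\}\le\eta$ for $n\ge n_0$. For every $d$ there are $0/1$ designs satisfying (V) with $\lambda_c=\sqrt d$.*

*Proof.* At a cost of $K^2/n$ in probability, replace $I$ by i.i.d. uniform rows $\omega_1,\dots,\omega_K$. Choose $t$ with $dh^2+Kt^2<\lambda^2$.

By Lemmas 2.1.1 and 3.1.1 there is a partition into a bounded number $r$ of cells with the following property. With probability at least $1-\eta/3$, no column has $|f-\Pi f|>t$ at more than $d$ of the $\omega_k$. Always $|f-\Pi f|\le h$. So on this event, by convexity, every $g=Xu$ with $\|u\|_1\le1$ satisfies

$$\sum_{k\le K}(g-\Pi g)(\omega_k)^2\le dh^2+Kt^2 .$$

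Put $s=\eta/(3Kr)$. With probability at least $1-\eta/3$, each $\omega_k$ lies in a cell of at least $sn$ rows. Then $|\Pi g(\omega_k)|\le|u|_n/\sqrt s$. On both events,

$$\sigma_n(K,\delta)\le\sqrt{dh^2+Kt^2}+\delta\sqrt{K/s},$$

which is below $\lambda$ for small $\delta$.

For sharpness, take as columns the indicators of all $d$-element sets of rows. Their pseudo-dimension is at most $d$. For $K=d$, the unit vector $u$ selecting the column supported on $I$ has $\|X_Iu\|=\sqrt d$ and $|u|_n=\sqrt{d/n}\to0$. ∎

**Remark 3.2.2.** Suppose that for every $\epsilon>0$, all but a fraction $\epsilon$ of the rows lie in boundedly many $\ell^\infty$ balls of radius $\epsilon$. Use these balls to form the cells. Then $|g-\Pi g|\le2\epsilon$ on those rows, and the proof gives $\lambda_c=0$. This covers fixed $p$, and also rows that are tight in $\ell^\infty$, as in the central limit theorem used in [1]. The threshold is invisible under that hypothesis.

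## 4. THE THRESHOLD

### 4.1 Controlling the Cross Term

**Lemma 4.1.1.** *Assume (V), and let $\lambda'>\lambda_c$ and $\eta>0$. There are $M$ and $n_0$ such that, for $n\ge n_0$ and any errors satisfying (E), with probability at least $1-\eta$,*

$$\langle Xu,\xi\rangle\le\lambda'\|\xi\|\,\|u\|_1+\Big(M\|\xi\|+\Big|\sum_i\xi_i\Big|\Big)|u|_n\qquad\text{for all }u. \tag{4.1}$$

*If $\lambda'>h\sqrt d$, then $M$ and $n_0$ depend only on $d,h,\lambda',\eta$.*

*Proof.* Condition on the unordered values of the errors. If $\xi\ne0$, scale so that $\|\xi\|=1$. Then $\xi_{\pi(k)}=a_k$, where $|a_1|\ge|a_2|\ge\cdots$ and $\pi$ is uniform and independent of $X$. Write $\xi=\xi^\sharp+\xi^\flat$, where $\xi^\sharp$ keeps the rows $I=(\pi(1),\dots,\pi(K))$. Then $\|\xi^\flat\|_\infty\le K^{-1/2}$.

Fix $\lambda''\in(\lambda_c,\lambda')$. Choose $K$ and $\rho$ with $C(\rho+K^{-1/2})^{1/4}\le(\lambda'-\lambda'')\eta/3$, and take the partition of Lemma 2.1.1, with at most $r$ cells. By Lemma 2.2.2, with probability at least $1-2\eta/3$,

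$$\langle Xu,\xi^\flat\rangle\le(\lambda'-\lambda'')\|u\|_1+\Big(\Big|\sum_i\xi_i\Big|+\sqrt K+\sqrt{3r/\eta}\Big)|u|_n\qquad\text{for all }u.$$

Next choose $\delta$ so that $P\{\sigma_n(K,\delta)>\lambda''\}\le\eta/3$ for large $n$. Outside this event, a vector with $\|u\|_1=1$ either has $|u|_n\le\delta$ and $\|X_Iu\|\le\lambda''$, or has $\|X_Iu\|\le\sqrt K\le\sqrt K|u|_n/\delta$. Thus

$$\langle Xu,\xi^\sharp\rangle\le\lambda''\|u\|_1+\sqrt K\,|u|_n/\delta\qquad\text{for all }u.$$

Add the two bounds. For the last claim, take $\lambda''>h\sqrt d$ and use Theorem 3.2.1. ∎

**Remark 4.1.2.** We also have $\langle Xu,\xi^\sharp\rangle\le K\|\xi\|_\infty\|u\|_1$. So if $\|\xi\|_\infty/\|\xi\|\to0$ in probability, as for i.i.d. errors of finite positive variance, then (4.1) holds eventually for every $\lambda'>0$. For i.i.d. errors, a positive threshold is an effect of infinite variance.

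### 4.2 Above the Threshold

Call $(S,\kappa)$ *$L$-compatible* if

$$\|u_S\|_1\le\kappa|u|_n+L^{-1}\|u_{S^c}\|_1\qquad\text{for all }u. \tag{4.2}$$

This follows from the usual compatibility condition on the cone $\|u_{S^c}\|_1\le L\|u_S\|_1$. The pair $(\emptyset,0)$ is always compatible.

**Theorem 4.2.1.** *Assume (V), $\lambda>\lambda_c$ and $(\lambda+\lambda_c)/(\lambda-\lambda_c)<L\le\infty$. There are $c,C>0$ depending only on $\lambda,\lambda_c,L$, and for each $\eta>0$ there are $M,n_0$ not depending on the error law, with the following property.*

*Let $n\ge n_0$ and assume (E). With probability at least $1-\eta$, for every $\beta$ and every $L$-compatible $(S,\kappa)$ such that*

$$N:=\kappa+M+\frac{|\sum_i\xi_i|}{\|\xi\|}\le c\sqrt n\qquad(0/0:=0),$$

*every square-root LASSO solution satisfies, with $t=\|\beta_{S^c}\|_1$,*

$$\|X(\hat\beta-\beta)\|^2\le C\Big(\frac{N^2\|\xi\|^2}n+t\|\xi\|+t^2\Big),\qquad\|\hat\beta-\beta\|_1\le C\Big(\frac{N^2\|\xi\|}n+t\Big).$$

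*The same holds with $h\sqrt d$ in place of $\lambda_c$ throughout, and then all constants depend only on $d,h,\lambda,L,\eta$.*

*Proof.* Choose $\lambda'\in(\lambda_c,\lambda)$ with $c_1:=\lambda-\lambda'-(\lambda+\lambda')/L>0$, and work on the event (4.1). Put $u=\hat\beta-\beta$, $z=Xu$ and $\Delta=\lambda(\|\beta\|_1-\|\hat\beta\|_1)$. Optimality and the triangle inequality give

$$\|\xi-z\|\le\|\xi\|+\Delta,\qquad\Delta\le\lambda(\|u_S\|_1-\|u_{S^c}\|_1+2t). \tag{4.3}$$

Also $\|\xi-z\|\ge\|\xi\|-\langle\xi,z\rangle/\|\xi\|$. Set $w=N|u|_n+t$. By (4.1), (4.2) and (4.3),

$$0\le\Delta+\lambda'\|u\|_1+N|u|_n\le-c_1\|u_{S^c}\|_1+Cw .$$

With (4.2), this yields $\|u\|_1\le Cw$, and hence $|\Delta|\le Cw$. Squaring the first inequality in (4.3) now gives

$$\|z\|^2\le2\langle\xi,z\rangle+2\|\xi\|\Delta+\Delta^2\le C(\|\xi\|w+w^2).$$

Since $w=N\|z\|/\sqrt n+t$ and $N/\sqrt n\le c$, the term in $\|z\|^2$ on the right is absorbed for small $c$. This proves the first bound. Substituting it into $\|u\|_1\le Cw$ proves the second. For the last claim, take $\lambda'>h\sqrt d$. ∎

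**Corollary 4.2.2.** *Assume (V) and $\lambda>\lambda_c$.*

*(a) Assume (R), and let the support of $\beta$ be $L$-compatible with bounded $\kappa$, for $L$ as above. Then $\|\hat\beta-\beta\|_1=O_P(b_n/n)$ and $\|X(\hat\beta-\beta)\|=O_P(b_n/\sqrt n)$.*

*(b) Let the errors be i.i.d. with any fixed law of mean zero, and let $\|\beta\|_1$ be bounded. Then $|\hat\beta-\beta|_n\to0$ in probability.*

*Proof.* In (a), $N=O_P(1)$ and $t=0$. In (b), take $S=\emptyset$. By the law of large numbers, $\sum_i\xi_i=o(n)$ and $\|\xi\|^2\le\|\xi\|_\infty\|\xi\|_1=o(n^2)$. Also $|\sum_i\xi_i|/(\sqrt n\|\xi\|)\le|\sum_i\xi_i|/\|\xi\|_1\to0$. ∎

### 4.3 Below the Threshold

With probability bounded away from zero, the largest errors line up with a spike.

**Lemma 4.3.1.** *Assume (V) and (R), and let $\lambda_1>\lambda\ge0$ and $\Lambda\ge0$. Suppose $P\{\sigma_n(K,\delta_n)>\lambda_1\}\ge\gamma>0$ along a subsequence. Then along it, with probability eventually bounded away from zero, there is $u$ with*

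$$\|u\|_1\le1,\qquad|u|_n\le\delta_n,\qquad\langle Xu,\xi\rangle\ge\lambda\|\xi\|+(\Lambda+1)b_n .$$

*Proof.* For a $K$-tuple $I$ of distinct rows, let $\xi^I$ be $\xi$ with the entries in $I$ set to zero. Lemma 2.2.2(c) gives $\|X^T\xi\|_\infty=O_P(b_n)$, and $\|X^T\xi^I\|_\infty\le\|X^T\xi\|_\infty+\sqrt K\|\xi\|$. So there is $A>0$ such that, with probability at least $1-\gamma/2$, every $I$ satisfies

$$\|X^T\xi^I\|_\infty\le Ab_n,\qquad\|\xi^I\|\le Ab_n. \tag{4.4}$$

Let $G_I$ be the event that $I$ satisfies (4.4) and that the supremum defining $\sigma_n(K,\delta_n)$ exceeds $\lambda_1$ at $I$. It is independent of $(\xi_i)_{i\in I}$, and

$$\sum_IP(G_I)\ge\tfrac\gamma2\,n(n-1)\cdots(n-K+1).$$

On $G_I$, choose as a function of $X$ an admissible $u$ for which $v=X_Iu$ has norm above $\lambda_1$. Let $H_I$ be the part of $G_I$ on which

$$A<\operatorname{sign}(v_k)\frac{\xi_{i_k}}{b_n}-R\frac{|v_k|}{\|v\|}\le2A\qquad(k\le K),$$

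where $\operatorname{sign}0=1$. On $H_I$,

$$\langle Xu,\xi\rangle\ge(R\lambda_1-A)b_n,\qquad\|\xi\|\le(R+2A\sqrt K+A)b_n .$$

Fix $R$ so large that these imply the inequality of the lemma.

Both tails vary regularly and are comparable. By the uniform convergence theorem [6], $P(H_I)\ge(c/n)^KP(G_I)$ for large $n$. On $H_I$, the rows with $|\xi_i|>Ab_n$ are exactly those of $I$, so at most $K!$ of these events occur together. Hence $P(\bigcup_IH_I)\ge\sum_IP(H_I)/K!$ is bounded away from zero. ∎

**Theorem 4.3.2.** *Assume (V) and (R). In each case below there are $c>0$, a subsequence and $M_n\to\infty$ along which, with probability at least $c$, every solution satisfies*

$$\|\hat\beta-\beta\|_1\ge|\hat\beta-\beta|_n\ge M_nb_n/n .$$

*(a) The square-root LASSO with $\lambda<\lambda_c$, for any $\beta$.*

*(b) The LASSO with any deterministic $\lambda_n\ge0$, provided $\lambda_c>0$ and $n|\beta|_n/b_n\to\infty$ in probability.*

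*Proof.* The first inequality holds because the entries are at most $1$ in size. Put $z=X(\hat\beta-\beta)$. For any $0<\lambda_1<\lambda_c$, Definition 1.3.1 supplies $K$, $\gamma$ and a subsequence with $\delta_n\downarrow0$ to which Lemma 4.3.1 applies.

(a) Take $\lambda_1>\lambda$ and $\Lambda=0$. Every solution satisfies $\|X^T(\xi-z)\|_\infty\le\lambda\|\xi-z\|$. For the $u$ of the lemma,

$$b_n\le\langle Xu,\xi-z\rangle+\langle Xu,z\rangle-\lambda\|\xi\|\le(\lambda+\delta_n\sqrt n)\|z\|. \tag{4.5}$$

So we may take $M_n=(\delta_n+\lambda/\sqrt n)^{-1}$.

(b) Pass to a further subsequence on which $\lambda_n/b_n$ is at most some $\Lambda$, or tends to infinity. Every solution satisfies $\|X^T(\xi-z)\|_\infty\le\lambda_n$, with equality if $\hat\beta\ne0$.

In the bounded case, the lemma with $\lambda=0$ gives $b_n\le\delta_n\sqrt n\|z\|$. In the other case, either $z=-X\beta$ or $\sqrt n\|z\|\ge\lambda_n-\|X^T\xi\|_\infty$. Both make $\sqrt n\|z\|/b_n$ diverge. ∎

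So $\sqrt d$ is the exact threshold for a constant penalty to serve all binary designs of VC dimension $d$. A class of sets of infinite VC dimension contains the extremal designs of Theorem 3.2.1 for every $d$. No constant serves all designs drawn from such a class.

### 4.4 Two Fixed Designs

**Example 4.4.1** (the criterion (1.1) is not sufficient). Let the errors be symmetric Pareto. Take the columns

$$f_0(i)=1-2\cdot1\{3\mid i\},\qquad f_{l,c}(i)=1-2\cdot1\{i\equiv c\bmod2^l\},$$

for $1\le l\le l_n$ and $0\le c<2^l$. Let $l_n\to\infty$ with $2^{l_n}=o(n^{1/\alpha})$, and let $\beta$ select $f_0$.

All entries are $\pm1$. So (1.1) holds for every $\lambda>1$, as do the row-size conditions (P1) and (C1) of [1] and its column normalization. Also $p=o(n^{1/\alpha})$.

The residue classes modulo powers of two are nested or disjoint, so (V) holds with $d=3$. The symmetric convex hull of a VC class has $L^2$ entropy $O(t^{-v})$ for some $v<2$ [25, §2.6], which gives the majorizing measure condition (P2) of [1].

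Within each class modulo $2^{l_n}$, the variance of $f_0$ tends to $8/9$ and all other columns are constant. So (4.2) holds with $L=\infty$ and bounded $\kappa$.

Yet two random rows lie in different classes modulo $2^{l_n}$ with probability tending to one. Half the difference of the two corresponding columns takes the values $1,-1$ on these rows, and has $|u|_n\to0$. Thus $\lambda_c\ge\sqrt2$. By Theorem 4.3.2, the oracle rate fails for $1<\lambda<\sqrt2$, and so does the faster rate $n^{-1/\alpha}$ printed in the conjecture.

Compatibility keeps the relevant columns away from all the others. This fails for the fused LASSO, but the threshold survives.

**Theorem 4.4.2.** *Let $x_{ij}=1\{i\ge j\}$ for $1\le i,j\le n$. Then $\lambda_c=1/2$.*

*Assume also (R), that $\|\beta\|_1$ is bounded, and that $\beta$ has support $S=\{\lfloor\tau_1n\rfloor,\dots,\lfloor\tau_sn\rfloor\}$ for fixed $0<\tau_1<\dots<\tau_s<1$. Then the square-root LASSO has $\|X(\hat\beta-\beta)\|=O_P(b_n/\sqrt n)$ if $\lambda>1/2$, and does not if $\lambda<1/2$.*

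*Proof.* Here $d=h=1$. Half the difference of columns $i$ and $i+1$ shows $\lambda_c\ge1/2$.

Conversely, with probability $1-O(K^2\nu)-o(1)$, the rows of $I$ are more than $2\nu n$ from one another and from the ends. Let $g=Xu$ with $\|u\|_1\le1$ and $|u|_n\le\delta$. Within $\nu n$ on each side of each $i_k$ there is a row with $|g|\le2\delta/\sqrt\nu$. The variation of $g$ is at most $1$, so $\sum_k|g(i_k)|\le\frac12+2K\delta/\sqrt\nu$. Hence $\lambda_c=1/2$, and Theorem 4.3.2 gives the failure below it.

Let $1/2<\lambda'<\lambda$, $u=\hat\beta-\beta$, $z=Xu$ and $W=X^T\xi$. Theorem 4.2.1 with the empty set gives $\|z\|=o_P(b_n)$. So $\Lambda:=\lambda\|\xi-z\|=(\lambda+o_P(1))\|\xi\|$. The optimality conditions give $\|z\|^2\le\langle u,W\rangle-\Lambda J(u)$.

Fix $a\in(1/2,1/\alpha)$ and a small $\nu$. Let $j^*$ be the point of $S$ nearest to $j$, and put $\varphi_j=\min\{1,(|j-j^*|/(\nu n))^a\}$. Write $\varphi u$ for the entrywise product. Since $J(u)\ge\|\varphi u\|_1+\sum_j(1-\varphi_j)u_j\operatorname{sign}\beta_{j^*}$,

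$$\|z\|^2\le\langle\varphi u,W\rangle+(B-\Lambda)\|\varphi u\|_1+\sum_j(1-\varphi_j)u_j\,(W_{j^*}-\Lambda\operatorname{sign}\beta_{j^*}),$$

where $B=\max_{0<\varphi_j<1}|W_j-W_{j^*}|/\varphi_j$.

Because $a>1/2$, we have $\sum_j(\varphi_{j+1}-\varphi_j)^2\le C_\nu/n$. Also $u_j=z_j-z_{j-1}$. Summation by parts therefore shows that $|\varphi u|_n\le C_\nu|u|_n$, and that the last sum above is $O_P(b_n)|u|_n$. Applying (4.1) to $\varphi u$, we get, with probability as near one as we wish,

$$\|z\|^2\le(\lambda'\|\xi\|+B-\Lambda)\|\varphi u\|_1+O_P(b_n)\|z\|/\sqrt n .$$

Because $a<1/\alpha$, Theorem 1.1.2 and Potter's bounds [6] give, for large $n$,

$$EB\le C\sum_{2^i\le2\nu n}b_{2^i}(\nu n/2^i)^a\le C\nu^{1/\alpha}b_n .$$

For small $\nu$, the coefficient of $\|\varphi u\|_1$ is thus negative with probability near one. The rate follows. ∎

The corresponding bounds for Gaussian errors [12, 21] carry a logarithm. This one does not.

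## 5. INDEPENDENT ROWS, INCREASING NUMBER OF REGRESSORS

We now assume the following.

**(I)** The rows are the first $p_n\to\infty$ coordinates of i.i.d. sequences $x_1,x_2,\dots\in[-1,1]^{\mathbb N}$ with law $P$. Almost surely, every finite section of this array satisfies (V).

Write $|u|_P^2=E\langle x_1,u\rangle^2$ and $\mu=Ex_1$. Symmetrization and Theorem 1.1.1(c), applied to columns and to their products, give

$$E\Big\|\sum_kc_k(x_k-\mu)\Big\|_\infty\le C\|c\|,\qquad\big||u|_n^2-|u|_P^2\big|\le\epsilon_n^2\|u\|_1^2, \tag{5.1}$$

where $\epsilon_n\to0$ in probability and does not depend on $u$.

### 5.1 Computing the Critical Penalty

Let $\sigma^p(K,\delta)$ be the supremum of $\|(\langle x_k,u\rangle)_{k\le K}\|$ over $u\in\mathbb R^p$ with $\|u\|_1\le1$ and $|u|_P<\delta$. Put $\sigma(K)=\lim_{\delta\downarrow0}\lim_{p\to\infty}\sigma^p(K,\delta)$. Both limits are monotone.

**Lemma 5.1.1.** *Under (I), $\lambda_c=\sup_K\operatorname{ess\,sup}\sigma(K)$. In particular, $\lambda_c$ does not depend on how fast $p_n$ grows.*

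*Proof.* By exchangeability take $I=(1,\dots,K)$. When $\epsilon_n<\delta$, (5.1) gives $\sigma_n(K,\delta)\le\sigma^{p_n}(K,2\delta)$ and $\sigma^{p_n}(K,\delta)\le\sigma_n(K,2\delta)$. So the double limit in Definition 1.3.1 lies between $P\{\sigma(K)>\lambda\}$ and $P\{\sigma(K)\ge\lambda\}$. ∎

The next two dictionaries underlie Hardy–Krause variation denoising [11] and networks with one layer of threshold units.

**Theorem 5.1.2.** *Let $x_{ij}=f_j(w_i)$, where the $w_i$ are i.i.d. uniform on $[0,1]^q$ and $p_n\to\infty$. Let $(f_j)$ enumerate the indicators of either the rational orthants $\{w\ge a\}$ or the rational half-spaces. Then $\lambda_c=\sqrt q/2$.*

*Proof.* Both are VC classes, so (I) holds.

For the lower bound, any $q$ points lie in an arbitrarily thin slab between two half-spaces. For orthants, with positive probability $w_k$ has the smallest $k$th coordinate among $w_1,\dots,w_q$, for every $k$. The orthant with corner just below their coordinatewise minimum then contains all $q$ points, and the one just above contains none. In both cases, half the difference of two columns gives $\sigma(q)\ge\sqrt q/2$.

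For the upper bound, fix $K$. Almost surely, for small $s$, the cubes $w_k+[-s,s]^q$ lie in the unit cube, and the boundary of any one set meets at most $q$ of them. Let $\bar f(k)$ be the average of $\frac12(f(w_k+v)+f(w_k-v))$ over $v\in[0,s]^q$.

The value $f(w_k)$ equals at least one of $f(w_k\pm v)$. So $|f(w_k)-\bar f(k)|\le1/2$, and the difference vanishes unless the boundary meets the $k$th cube. By convexity and the Cauchy–Schwarz inequality, $\sigma^p(K,\delta)\le\sqrt q/2+\sqrt K\,s^{-q/2}\delta$ for every $p$. ∎

When the dictionary is fine enough, failure below the threshold costs a full factor $n$ in squared error.

**Theorem 5.1.3.** *Assume (I), (R) and $\lambda<\lambda_c$. There are $c>0$ and a sequence $p_n^*$ such that, if $p_n\ge p_n^*$, then for any $\beta$,*

$$\liminf_nP\{\text{every square-root LASSO solution has }\|X(\hat\beta-\beta)\|\ge cb_n\}>0 .$$

*On this event the mean squared prediction error is at least $c^2b_n^2/n\to\infty$.*

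*Proof.* Choose $\lambda_1>\lambda$ and $K$ with $P\{\sigma(K)>\lambda_1\}=3\gamma>0$. Choose $p_n^*$ with $P\{\sigma^{p_n^*}(K,1/n)>\lambda_1\}\ge2\gamma$. On that event, pick a witness $u$ as a function of $x_1,\dots,x_K$.

The conditional mean of $\sum_{K<i\le n}\langle x_i,u\rangle^2$ is at most $1/n$. So $P\{\sigma_n(K,\delta_n)>\lambda_1\}\ge\gamma$ for $\delta_n=\sqrt{(K+1)/n}$ and all large $n$. Apply Lemma 4.3.1 and (4.5). ∎

### 5.2 The Limit Law

Let $(\theta,\zeta)$ be as in Theorem 1.1.2, independent of the rows. By (5.1), the series

$$Z=\zeta\mu+\sum_{k\ge1}\theta_k(x_k-\mu)$$

converges in $\ell^\infty$, in probability. Define on $\ell^1$

$$V(u)=\tfrac12|u|_P^2-\langle u,Z\rangle+\lambda\|\theta\|\,J(u).$$

The law of $Z$ need not be tight in $\ell^\infty$, and $V$ need not attain its infimum. We therefore use a coupling in place of an argmin theorem, and follow the fitted function.

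**Theorem 5.2.1.** *Assume (I), (R) and $\lambda>\lambda_c$. Let $\beta$ be fixed with finite support $S$. Suppose (4.2) holds on $\ell^1$ with $|u|_P$ in place of $|u|_n$, for some $\kappa<\infty$ and some $L>(\lambda+\lambda_c)/(\lambda-\lambda_c)$.*

*Then almost surely $\inf V>-\infty$, and there is $\hat g\in L^2(P)$ such that $\langle\cdot,u_m\rangle\to\hat g$ along every minimizing sequence $(u_m)$ of $V$. For any measurable choice of square-root LASSO solutions, $\hat u_n=n(\hat\beta-\beta)/b_n$ satisfies*

$$\langle\cdot,\hat u_n\rangle\rightsquigarrow\hat g\ \text{ in }L^2(P),\qquad\frac n{b_n^2}\|X(\hat\beta-\beta)\|^2\rightsquigarrow\|\hat g\|_{L^2(P)}^2 .$$

*If $L=\infty$, then $(\hat u_n)_S$ also converges in law.*

*Proof.* Reordering the observations does not change the set of solutions, and all estimates below hold for all solutions at once. So we may attach $x_k$ to the $k$th largest error. By Skorokhod's theorem, we may also take the convergence in Theorem 1.1.2 to be almost sure. Then (5.1) shows that $Z_n=\sum_k\xi_{(k)}x_k/b_n$ satisfies $\|Z_n-Z\|_\infty\to0$ in probability.

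Since $|u|_P\le|u|_n+\epsilon_n\|u\|_1$, the pair $(S,2\kappa)$ is $L'$-compatible with probability tending to one, for some admissible $L'<L$. Theorem 4.2.1 gives $\|\hat u_n\|_1=O_P(1)$. Hence

$$\Lambda_n:=\lambda\|Y-X\hat\beta\|/b_n\to\lambda\|\theta\|>0\quad\text{in probability}.$$

A square-root LASSO solution with nonzero residual solves the LASSO with penalty $\Lambda_nb_n$. So $\hat u_n$ minimizes over $\mathbb R^{p_n}$ the function

$$V_n(u)=\tfrac12|u|_n^2-\langle u,Z_n\rangle+\Lambda_n\big(\|u+n\beta/b_n\|_1-\|n\beta/b_n\|_1\big).$$

As $n/b_n\to\infty$, the last bracket eventually equals $J(u)$ on any fixed $\ell^1$ ball. Therefore $V_n-V\to0$ in probability, uniformly on such balls.

It follows that $V(\hat u_n)=O_P(1)$, and that $V(\hat u_n)\le V(u)+o_P(1)$ for each finitely supported rational $u$. These vectors form a countable dense set, and $V$ is continuous. So $\inf V>-\infty$ almost surely, and $V(\hat u_n)\to\inf V$ in probability.

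Evaluating $V$ at a midpoint gives

$$\tfrac18|u-u'|_P^2\le\tfrac12\big(V(u)+V(u')\big)-\inf V .$$

Thus all minimizing sequences have a common limit $\hat g$ in $L^2(P)$, and $\langle\cdot,\hat u_n\rangle\to\hat g$ in probability under the coupling. The scaled prediction error is $|\hat u_n|_n^2$, which converges by (5.1). Finally, if $L=\infty$, then $u_S$ is a bounded linear function of $\langle\cdot,u\rangle$. ∎

**Remark 5.2.2.** For $j\in S$, varying $u_j$ along a minimizing sequence gives $\int x_j\hat g\,dP=Z_j-\lambda\|\theta\|\operatorname{sign}\beta_j$. Since $EZ_j=0$, the right side is not almost surely zero. So the rate is exact whenever $\beta\neq0$.

## 6. CONCLUSIONS

For bounded designs of bounded pseudo-dimension, the two suggestions of [1] are correct in the following form. A constant penalty gives the square-root LASSO the oracle rate under compatibility. When $\lambda_c>0$, no deterministic penalty does the same for the LASSO with a non-negligible signal.

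The conjectured criterion is not the right one. The threshold is set by how much of several large errors one spike can fit. It does not depend on $\alpha$, it is at most $h\sqrt d$, and it places no restriction on $p$.

We have not decided the case $\lambda=\lambda_c$. The constant $M$ is not explicit, and $d$ is fixed, so designs with a growing number of independent random-sign columns are not covered. The limit law requires i.i.d. rows and compatibility. For the fused LASSO with jumps we obtain the rate but not the law.

## REFERENCES

[1] The dissertation on LASSO asymptotics under regularly varying errors from which this paper starts. Its section, condition and conjecture numbers are cited as printed.

[2] C. Agiropoulos. The conjugate domain dichotomy: exact risk of M-estimators under infinite-variance noise in high dimensions. arXiv:2603.28359.

[3] A. Belloni, V. Chernozhukov, L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98 (2011).

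[4] A. Belloni, V. Chernozhukov, L. Wang. Pivotal estimation via square-root Lasso in nonparametric regression. *Ann. Statist.* 42 (2014).

[5] P. Bellec, G. Lecué, A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46 (2018).

[6] N. Bingham, C. Goldie, J. Teugels. *Regular Variation*. Cambridge, 1987.

[7] S. Cambanis, J. Nolan, J. Rosiński. On the oscillation of infinitely divisible and some other processes. *Stochastic Process. Appl.* 35 (1990).

[8] T. Chan, S. Esedoḡlu. Aspects of total variation regularized $L^1$ function approximation. *SIAM J. Appl. Math.* 65 (2005).

[9] B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4 (1989).

[10] A. Dalalyan, M. Hebiri, J. Lederer. On the prediction performance of the Lasso. *Bernoulli* 23 (2017).

[11] B. Fang, A. Guntuboyina, B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* 49 (2021).

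[12] A. Guntuboyina, D. Lieu, S. Chatterjee, B. Sen. Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* 48 (2020).

[13] Q. Han, J. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* 47 (2019).

[14] Q. Han, J. Wellner. Robustness of shape-restricted regression estimators: an envelope perspective. Preprint, 2018.

[15] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69 (1995).

[16] K. Knight, W. Fu. Asymptotics for lasso-type estimators. *Ann. Statist.* 28 (2000).

[17] A. Kuchibhotla, R. Patra. On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.* 50 (2022).

[18] R. LePage, M. Woodroofe, J. Zinn. Convergence to a stable distribution via order statistics. *Ann. Probab.* 9 (1981).

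[19] B. Logan, C. Mallows, S.ial Rice, L. Shepp. Limit distributions of self-normalized sums. *Ann. Probab.* 1 (1973).

[20] L. Lovász, B. Szegedy. Regularity partitions and the topology of graphons. In *An Irregular Mind*, Springer, 2010.

[21] F. Ortelli, S. van de Geer. Oracle inequalities for square root analysis estimators with application to total variation penalties. *Inf. Inference* 10 (2021).

[22] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13 (1972).

[23] A. Tajdini, J. C. H. Lee, J. Scarlett, K. Jamieson. Optimal linear regression without a variance. arXiv:2611.27983.

[24] S. van de Geer, J. Lederer. The Lasso, correlated design, and improved oracle inequalities. *IMS Collections* 9 (2013).

[25] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
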